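\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Exponents for Multistage Group Partition Testing\\ with Delayed Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage group partition testing the pools of a stage are disjoint, and $d$ defectives among $n$ items can be found in $s$ stages with about $ds(n/d)^{1/s}$ tests. We ask what happens when the results of a stage become available only $\ell$ stages later. We consider deterministic strategies that must place every good item in a negative pool, with $d$ and $s$ fixed and $n\to\infty$. For $1\le \ell<s$, write $\ell=ad+r$ with $0\le r<d$. We prove that the optimal number of tests is $\Theta(n^{1/k})$, where
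\[
k=s-\ell+a+\frac{r}{\min\{d,a+r\}}.
\]
More generally, we determine the exponent for every schedule of delays known in advance. We also find the leading constant for two defectives, four stages and delay three. If the partitions must be fixed beforehand, so that results serve only to discard cleared items, then $k$ becomes $s-\ell+\lceil \ell/(2^d-1)\rceil$, provided that $3\ell\le 2s+1$.
\end{abstract}

\section{Introduction and Results Review}

Group testing goes back to Dorfman \cite{dorfman}; see \cite{ajs,duhwang} for background. A test on a pool of items is positive if the pool contains a defective, and negative otherwise. We work in the combinatorial setting, where $d$ of $n$ items are defective and tests are counted in the worst case.

In multistage group partition testing (MSGPT) the tests are arranged in $s$ stages, and the pools of one stage are disjoint. This is forced when the items are indivisible objects. Li \cite{li} gave a strategy with about $ds(n/d)^{1/s}$ tests, Damaschke, Muhammad and Triesch \cite{dmt} proved lower bounds of the same order, and Gajpal et al.\ \cite{gajpal} studied one defective by dynamic programming. For strategies that subdivide each positive pool, Shao \cite{shao} showed that the optimum $T_d(n,s)$ satisfies
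\[
\bigl\lceil ds(n/d)^{1/s}\bigr\rceil\le T_d(n,s)\le\bigl\lceil ds(n/d)^{1/s}\bigr\rceil+1
\]
when $n$ is large in terms of $d$ and $s$.

A stage plays two roles in this model. It is the time for which a test occupies an item, and it is the time needed to learn the result. These times need not be equal, since the objects may be free for another test long before the laboratory reports. This leads to our question.
\begin{quote}
\emph{How many tests does MSGPT need if the results of stage $j$ can first be used at stage $j+\ell$?}
\end{quote}
For unrestricted pools the question gives nothing new. Any $\ell$ consecutive stages can be merged, which leaves the usual problem with $\lceil s/\ell\rceil$ stages. Disjoint pools do not allow this, and the stages spent waiting become a resource.

The closest earlier work concerns the two extreme delays. For $\ell=1$ the order is $n^{1/s}$, as above. For $\ell\ge s$ there is no feedback, and a strategy is a $d$-frameproof code of length $s$ in the sense of Boneh and Shaw \cite{bs}. The order is then $n^{1/\lceil s/d\rceil}$, by the Reed--Solomon construction \cite{ks} and the bounds of Staddon, Stinson and Wei \cite{ssw} and Blackburn \cite{blackburn}. Adaptive and nonadaptive testing with a bounded number of tests per item is studied in \cite{ggjz,ts}. Paterson \cite{paterson} introduced dynamic frameproof codes, which react to the symbols broadcast by a coalition. Delayed answers have been studied in binary search by Ambainis, Bloch and Schweizer \cite{abs}. We know of no earlier treatment of intermediate delays for disjoint pools. If the optimum is written as $n^{1/k}$, the two extreme cases give only $\max\{\lceil s/\ell\rceil,\lceil s/d\rceil\}\le k\le s$.

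We determine $k$. Throughout, strategies are deterministic, every good item must lie in some negative pool, $d$ and $s$ are fixed, and $n\to\infty$. Let $1\le\ell<s$ and $\ell=ad+r$ with $0\le r<d$. The optimal number of tests is
\begin{equation}\label{eq:main}
T_d(n,s;\ell)=\Theta\bigl(n^{1/k}\bigr),\qquad k=s-\ell+a+\frac{r}{\min\{d,a+r\}}.
\end{equation}
Thus $k$, which is an integer at both extremes, is in general a fraction. Formula \eqref{eq:main} is a special case of Theorem \ref{thm:main}, which covers every schedule known in advance. Results may, for example, return in batches or out of order. In the smallest fractional case of \eqref{eq:main} we also obtain the constant (Theorem \ref{thm:small}):
\[
T_2(n,4;3)=(5+o(1))\,(n/2)^{2/5}.
\]

The algorithms of \cite{shao} follow a tree of partitions that can be fixed beforehand, and use the results only to discard cleared items. Under delay this restriction can cost a power of $n$. For such preset strategies, Theorem \ref{thm:preset} shows that $k$ has to be replaced by $s-\ell+\lceil\ell/(2^d-1)\rceil$ when $3\ell\le2s+1$. So the last $\ell$ stages contribute about $\ell/(2^d-1)$ to $k$, against about $\ell/d$ in \eqref{eq:main}.

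Our lower bounds build on the classical argument for frameproof codes, which counts the words determined by a block of coordinates \cite{ssw,blackburn}. Random tests followed by tests tailored to the remaining candidates are a familiar plan in multistage testing \cite{dgv,dvps}, and we analyse the random part with the disjointness lemma of Erd\H{o}s and Tetali \cite{et}. The new ingredient is a minimax problem on the stages whose results return too late to be used. It governs both bounds.

Section 2 defines the model, and Section 3 treats two special cases. Section 4 gives the general estimates, and Section 5 discusses what remains open. The longer proofs are in the appendices.

\section{Preliminaries and Notations}

We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Implied constants depend only on $d$ and $s$. Let $X$ be a set of $n>d$ items, and let $D\subset X$ be the unknown set of $d$ defectives. The other items are \emph{good}. We use the following conventions.
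\begin{enumerate}
\item A \emph{schedule} is a map $\rho:[s]\to\mathbb N$ with $\rho(j)>j$, known to the tester. The results of stage $j$ are \emph{available} at stage $i$ if $\rho(j)\le i$. All results are correct, and all are read in the end.
\item An item is a \emph{suspect} at stage $i$ if it lies in no negative pool whose result is available. At each stage the strategy partitions the suspects into pools, as a function of the available results, and tests every pool. Pools of different stages may cross.
\item An item is \emph{cleared} if it lies in a negative pool. A strategy must clear every good item, for every $D$. As in \cite{shao}, where $T_d(n,1)=n$, no item is declared good merely by counting defectives.
\item $T_d(n,s;\rho)$ is the least worst-case number of tests of such a strategy. For the constant delay $\rho(j)=j+\ell$ we write $T_d(n,s;\ell)$.
\end{enumerate}
Two items \emph{agree} on a set of stages if they share a pool at each of them. A good item fails to be cleared exactly when at every stage it agrees with some defective. Adding imaginary good items shows that $T_d(n,s;\rho)$ is nondecreasing in $n$.

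\begin{remark}
Allowing suspects to sit out a stage would save at most $s$ tests, since they can be put into one extra pool. Our asymptotic results also hold in the strict model of \cite{dmt}, where one must find $D$ if $|D|\le d$ and otherwise report that $|D|>d$. A strict strategy clears every good $x$ when $|D|=d$, since it distinguishes $D$ from $D\cup\{x\}$. Conversely, our constructions clear all good items whenever $|D|\le d$. They can report $|D|>d$ when a stage has more than $d$ positive pools or more than $d$ items stay uncleared.
\end{remark}

A schedule divides the stages into three kinds. Stage $j$ is \emph{returned} if $\rho(j)\le s$. A stage is \emph{informed} if the results of all returned stages are available at it. The last stage is informed, and no returned stage is informed. The remaining stages are \emph{blind}. We denote the sets of returned, informed and blind stages by $P$, $U$ and $V$, and their sizes by $p$, $u$ and $v$. For a constant delay $\ell<s$,
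\begin{equation}\label{eq:puv}
p=s-\ell,\qquad u=1,\qquad v=\ell-1.
\end{equation}

Our construction starts from a simple strategy. Divide the items evenly into $m^p$ cells with addresses in $[m]^P$, and at a returned stage $j$ pool by the $j$th digit of the address. At most $d^p$ cells survive, and the last stage tests their items one by one. With $m$ close to $d(n/d)^{1/(p+1)}$ this takes $(1+o(1))\,d(p+1)(n/d)^{1/(p+1)}$ tests, which is Li's count for $p+1$ stages. It makes no use of the other $s-p-1$ stages. The problem is to find out how much larger they allow the cells to be.

\section{Sharp Estimates of $T_1(n,s;\rho)$ and $T_2(n,4;3)$}

For one defective, delay costs nothing.

\begin{proposition}
For every schedule $\rho$,
\[
T_1(n,s;\rho)=\min\{m_1+\dots+m_s:\ m_i\in\mathbb N,\ m_1\cdots m_s\ge n\}.
\]
\end{proposition}
\begin{proof}
For the upper bound, give the items distinct labels in $[m_1]\times\dots\times[m_s]$ and pool by the $i$th coordinate at stage $i$. For the lower bound, let $X_0=X$. If stage $i$ has $m_i$ pools, declare positive a pool whose intersection $X_i$ with $X_{i-1}$ is largest. Any item of $X_s$ can be the defective, and then the others are not cleared. Hence $1=|X_s|\ge n/(m_1\cdots m_s)$.
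\end{proof}

This minimum is evaluated in \cite{shao}. Next take two defectives, four stages and delay three. The only feedback is that the fourth stage knows the results of the first. The simple strategy of Section 2 needs order $\sqrt n$ tests, and so does the best strategy without feedback. The optimum is smaller.

\begin{theorem}\label{thm:small}
We have $T_2(n,4;3)\ge5(n/2)^{2/5}-O(n^{1/5})$, and $T_2(2q^5,4;3)\le5q^2+2q$ for every prime $q$. Consequently
\[
T_2(n,4;3)=(5+o(1))\,(n/2)^{2/5}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:small}.
\end{proof}

The exponent arises as follows. Suppose that every stage has about $m$ pools and that the first-stage pools have size $N$. Stages 2 and 3 map each of these pools to a subset of $[m]^2$. They are designed before it is known which two pools are positive, so some two of the subsets will share about $N^2/m^2$ points. Each shared point needs its own pool at stage 4. This limits $N$ to about $m^{3/2}$.

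\section{Estimates of General $T_d(n,s;\rho)$}

\subsection{A Minimax Problem on the Stages}

If a good item is not cleared, the $d$ defectives share the work of keeping its pools positive. Accordingly, a \emph{split} is a partition of $U\cup V$ into $d$ blocks, some of which may be empty. A block is \emph{informed} if it meets $U$, and \emph{blind} otherwise. For a split $\sigma$, let $b(\sigma)\ge1$ be the largest size of an informed block, and put
\[
L_\sigma(t)=b(\sigma)+\sum_{J\text{ blind}}(|J|-t)_+ .
\]
The function $t-L_\sigma(t)$ is continuous and strictly increasing. We call its unique zero the \emph{value} of $\sigma$. Equivalently, the value is the largest average size of a collection made of one informed block and any number of blind blocks.

Let $\kappa=\kappa_d(u,v)$ be the least value of a split, and call a split \emph{optimal} if it has this value. Then $\kappa\ge1$, and
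\begin{equation}\label{eq:L}
L_\sigma(\kappa)\ge\kappa\quad\text{for every split $\sigma$, with equality exactly when $\sigma$ is optimal.}
\end{equation}

\subsection{Some Properties of $\kappa$}

\begin{lemma}\label{lem:split}
We have $(u+v)/d\le\kappa\le\lceil(u+v)/d\rceil$. Moreover, some optimal split has all its blind blocks of size at most $\kappa+1$.
\end{lemma}
\begin{proof}
Take an optimal split with blind blocks $J_1,\dots,J_h$. By \eqref{eq:L}, $b(\sigma)+\sum_i|J_i|\le(h+1)\kappa$. Each of the other $d-h-1$ informed blocks has size at most $b(\sigma)\le\kappa$. Hence $u+v\le d\kappa$. A split into nearly equal blocks gives the upper bound.

Now choose an optimal split with the least sum of squared block sizes, and suppose that a blind block $J$ has $|J|>\kappa+1$. Move one stage from $J$ to a smallest block, which has size at most $(u+v)/d\le\kappa$. No block changes its kind. The term of $J$ in $L_\sigma(\kappa)$ falls by exactly $1$, and the rest rises by at most $1$. The new split is therefore optimal and has a smaller sum of squares, a contradiction.
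\end{proof}

\begin{lemma}\label{lem:closed}
Let $\ell=ad+r\ge1$ with $0\le r<d$. Then
\[
\kappa_d(1,\ell-1)=a+\frac r{\min\{d,a+r\}}.
\]
\end{lemma}
\begin{proof}
Put $g=\min\{d,a+r\}$, $f=r/g\in[0,1]$ and $t=a+f$. Take an informed block of size $a+r-g+1$, together with $g-1$ blind blocks of size $a+1$ and $d-g$ blind blocks of size $a$. The sizes add up to $\ell$, and
\[
L_\sigma(t)=a+r-g+1+(g-1)(1-f)=t.
\]
So $\kappa\le t$. If $g=d$, then $t=\ell/d\le\kappa$ by Lemma \ref{lem:split}.

Suppose that $g=a+r$. Every split has exactly one informed block, of size $b\ge1$ say, and its $d-1$ blind blocks satisfy $\sum_J(|J|-a)=g-b$. For every integer $j$ we have $(j-t)_+\ge(j-a)(1-f)$. Therefore
\[
L_\sigma(t)\ge b+(g-b)(1-f)=a+bf\ge t,
\]
and $\kappa\ge t$.
\end{proof}

\subsection{Estimate of the Upper Bound}

Let $m$ be large, let $N=\lfloor m^\kappa\rfloor$, and take $X=[m]^P\times[N]$. The $N$ items with a given address in $[m]^P$ form a \emph{cell}. A \emph{region} is a union of at most $d^p$ cells. For $j\in P$, the label $x_j$ of an item $x$ is the $j$th digit of its address. Each item will also get a label $x_j\in[m]$ for every blind stage $j$.

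Once the returned stages have located a region, we can see which of its items are poorly protected by their blind labels. Call $J\subseteq V$ \emph{long} if $|J|>\kappa$. For a possibly empty family $\mathcal J$ of pairwise disjoint long sets, put
\[
\beta(\mathcal J)=\max\Bigl\{1,\ \Bigl\lceil\kappa-\sum_{J\in\mathcal J}(|J|-\kappa)\Bigr\rceil\Bigr\}.
\]
In a region $W$, such a family \emph{threatens} $x\in W$ if for each $J\in\mathcal J$ some item of $W\setminus\{x\}$ has the same labels as $x$ on $J$. The \emph{level} of $x$ in $W$ is the least $\beta(\mathcal J)$ over the families that threaten $x$. It lies between $1$ and $\lceil\kappa\rceil$. Let $W_\beta$ be the set of items of level $\beta$. The next lemma says that items of low level are few and evenly spread, in all regions at once.

\begin{lemma}\label{lem:random}
There is an integer $K=K(d,s)$ such that, for all large $m$, the blind labels can be chosen with the following property. For every region $W$, every level $\beta$ and every $I\subseteq V$ with $|I|<\beta$, at most $Km^{\beta-|I|}$ items of $W_\beta$ have any prescribed labels on $I$.
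\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:random}.
\end{proof}

Fix such labels, and put $M=2^sKm+1$.

\begin{lemma}\label{lem:greedy}
For every region $W$ and level $\beta$, the items $x\in W_\beta$ can be given labels $x_j\in[M]$, $j\in U$, so that no two of them have the same labels on a $\beta$-element subset of $U\cup V$ that meets $U$.
\end{lemma}
\begin{proof}
Label the items one at a time. Consider the current item $x$ and a $\beta$-element set $B\subseteq U\cup V$ with $|B\cap U|=i\ge1$. By Lemma \ref{lem:random}, at most $Km^i$ earlier items have the same labels as $x$ on $B\cap V$. Each of them excludes a fraction $M^{-i}$ of the choices in $[M]^U$. Summed over all $B$, the excluded fraction is at most $2^sKm/M<1$.
\end{proof}

The two lemmas give Algorithm \ref{alg}. For a constant delay, only its last stage is redesigned in response to the results.

\begin{algorithm}[!ht]
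\caption{}\label{alg}
\begin{algorithmic}
\STATE step 1: Before testing, choose blind labels as in Lemma \ref{lem:random};
\STATE step 2: At each returned or blind stage $j$, pool the suspects according to $x_j$;
\STATE step 3: When all returned results are available, let $W$ be the union of the cells in whose address every digit labels a positive pool of its stage;
\STATE step 4: Compute the levels in $W$, and choose informed labels as in Lemma \ref{lem:greedy};
\STATE step 5: At each informed stage $j$, pool the suspects according to the pair (level of $x$, $x_j$).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every schedule $\rho$, $T_d(n,s;\rho)=O\bigl(n^{1/(p+\kappa)}\bigr)$.
\end{theorem}
\begin{proof}
A stage has at most $d$ positive pools, so $W$ is a region. It contains every suspect of the informed stages, and in particular it contains $D$. The algorithm handles $m^pN\ge m^{p+\kappa}/2$ items with at most $(p+v)m+u\lceil\kappa\rceil M=O(m)$ tests. It remains to show that it clears every good item.

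Suppose that a good item $x$ is not cleared. Then $x\in W$; let $\beta$ be its level. Assign each stage of $U\cup V$ to a defective that shares a pool with $x$ at that stage. This gives a split $\sigma$. The defective of an informed block also has level $\beta$, by step 5. By Lemma \ref{lem:greedy} that block has fewer than $\beta$ stages. Thus $1\le b(\sigma)\le\beta-1$.

The long blind blocks of $\sigma$ form a family $\mathcal J$ that threatens $x$, so $\beta(\mathcal J)\ge\beta\ge2$. Hence
\[
b(\sigma)\le\beta(\mathcal J)-1<\kappa-\sum_{J\in\mathcal J}(|J|-\kappa).
\]
This says that $L_\sigma(\kappa)<\kappa$, contrary to \eqref{eq:L}.
\end{proof}

\subsection{Estimate of the Lower Bound}

The adversary keeps the defectives together in all returned stages except the one that reports last. There it spreads them over several pools, chosen so that many items of one pool can be hidden on all blind blocks of an optimal split. The informed stages learn this choice, but they have too few pools to protect all those items.

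\begin{theorem}\label{thm:lower}
For every schedule $\rho$ and every $n>d$,
\[
T_d(n,s;\rho)>\Bigl(\frac n{d\,2^{d+1}}\Bigr)^{1/(p+\kappa)}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:lower}.
\end{proof}

\subsection{The Optimal Exponent}

\begin{theorem}\label{thm:main}
Fix $d$, $s$ and a schedule $\rho$ with $p$ returned, $u$ informed and $v$ blind stages. As $n\to\infty$,
\[
T_d(n,s;\rho)=\Theta\bigl(n^{1/(p+\kappa_d(u,v))}\bigr).
\]
In particular, \eqref{eq:main} holds for every constant delay $1\le\ell<s$.
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}. For a constant delay, use \eqref{eq:puv} and Lemma \ref{lem:closed}.
\end{proof}

For $\ell=1$ we recover the order $n^{1/s}$. If $v=0$, then $\kappa=\lceil u/d\rceil$, and the case $p=0$ recovers the order for frameproof codes. By Lemma \ref{lem:split}, $\kappa=1$ exactly when $u+v\le d$. This tells us when the waiting stages are worth using.

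\begin{corollary}
The simple strategy of Section 2 has optimal order if and only if $s-p\le d$. For a constant delay $\ell<s$, the condition is $\ell\le d$.
\end{corollary}

\subsection{Estimates for Preset Partitions}

Call a strategy \emph{preset} if there are partitions $Q_1,\dots,Q_s$ of $X$, fixed beforehand, such that the pools of stage $i$ are the nonempty intersections of the parts of $Q_i$ with the set of suspects. Let $F_d(n,s;\rho)$ be the optimal number of tests among preset strategies.

Call $S\subseteq[s]$ \emph{closed} if $i\in S$ and $\rho(j)\le i$ imply $j\in S$. Let $k^*$ be the least integer such that $[s]$ is a union of $d$ closed sets, each of size at most $k^*$.

\begin{theorem}\label{thm:preset}
For fixed $d$, $s$ and $\rho$, we have $F_d(n,s;\rho)=\Theta(n^{1/k^*})$. For a constant delay $\ell<s$ with $3\ell\le2s+1$,
\[
k^*=s-\ell+\Bigl\lceil\frac\ell{2^d-1}\Bigr\rceil.
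\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:preset}.
\end{proof}

\subsection{Numerical Values}

Table \ref{tab} lists the contribution $\kappa$ of the last $\ell$ stages under a constant delay. As an example, take $d=3$, $s=10$ and $\ell=7$. Waiting for each result before testing again takes order $n^{1/2}$ tests. The best strategy without feedback and the best preset strategy both take order $n^{1/4}$. The optimum has order $n^{3/16}$.

\begin{table}[!ht]
\centering
\begin{tabular}{c|cccccccccc}
$\ell$&1&2&3&4&5&6&7&8&9&10\\\hline
$d=2$&1&1&3/2&2&5/2&3&7/2&4&9/2&5\\
$d=3$&1&1&1&3/2&5/3&2&7/3&8/3&3&10/3\\
$d=4$&1&1&1&1&3/2&5/3&7/4&2&7/3&5/2\\
$d=5$&1&1&1&1&1&3/2&5/3&7/4&9/5&2
\end{tabular}
\caption{Values of $\kappa_d(1,\ell-1)$.}\label{tab}
\end{table}

\section{Conclusions and Discussions}

For fixed $d$ and $s$ we have found the order of the optimal number of tests under every schedule of delays. It depends on the schedule only through the numbers of returned, informed and blind stages. Each returned stage adds $1$ to $k$, and the other stages together add $\kappa$. Preset partitions have optimal order without delay, but under delay they can lose a power of $n$.

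Several questions remain. We have determined the leading constant only in the two cases of Section 3, and the constants in our general bounds are far apart. In particular, we have not found the order when $d$ or $s$ grows with $n$. The blind labels of Algorithm \ref{alg} come from a probabilistic argument, and an explicit choice extending Appendix \ref{app:small} would be useful. Finally, our lower bounds use the requirement that good items be cleared. If the tester may instead deduce $D$ from the promise $|D|=d$, the upper bounds remain valid but the exponents may change.

\appendix

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

\begin{proof}
\emph{Lower bound.} The first three partitions are fixed. Let them have $m_1,m_2,m_3$ pools, and let $m_4$ be the largest number of pools ever used at stage 4. The worst-case number of tests is $T=m_1+m_2+m_3+m_4$. Let $Y_1,\dots,Y_{m_1}$ be the first-stage pools. Stages 2 and 3 give each item $x$ a point $\pi(x)\in[m_2]\times[m_3]$. Put $E_c=\pi(Y_c)$.

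First, $|E_c|\ge|Y_c|-m_4$. This is clear if $|Y_c|\le2$. Otherwise consider the fourth partition used when only $Y_c$ is positive. Suppose that distinct $x,y\in Y_c$ have $\pi(x)=\pi(y)$. If $x$ shared its fourth pool with another item $z$, then a two-element set $D\subseteq Y_c\setminus\{x\}$ containing $y$ and $z$ would leave $x$ uncleared. So each such $x$ is alone in its pool, and there are at most $m_4$ of them.

Second, $|E_c\cap E_{c'}|\le m_4$ for $c\ne c'$. Choose one item of $Y_c$ for each common point, and consider the fourth partition used when $Y_c$ and $Y_{c'}$ are positive. If two chosen items $x,z$ shared a pool, take $y\in Y_{c'}$ with $\pi(y)=\pi(x)$. Then $D=\{y,z\}$ would leave $x$ uncleared.

Put $n'=\sum_c|E_c|\ge n-m_1m_4$. By the Cauchy--Schwarz inequality,
\[
(n')^2\le m_2m_3\sum_{c,c'}|E_c\cap E_{c'}|\le m_2m_3\,(n'+m_1^2m_4),
\]
so $n'\le m_2m_3+m_1\sqrt{m_2m_3m_4}$. The AM--GM inequality gives $(m_1/2)^2m_2m_3m_4\le(T/5)^5$. Therefore
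\[
n\le2(T/5)^{5/2}+m_1m_4+m_2m_3\le2(T/5)^{5/2}+T^2/4,
\]
which implies $T\ge5(n/2)^{2/5}-O(n^{1/5})$.

\emph{Upper bound.} Write the points of $\mathbb F_q^4$ as $w=(\xi,\eta)$ with $\xi,\eta\in\mathbb F_q^2$. There are $(q^2-1)^2/(q-1)\ge2q^2$ hyperplanes $\langle\gamma,\xi\rangle+\langle\gamma',\eta\rangle=0$ with $\gamma\ne0$ and $\gamma'\ne0$. Choose $2q^2$ of them. The items are the $2q^5$ pairs $(H,w)$ with $H$ chosen and $w\in H$. The first three stages pool by $H$, by $\xi$ and by $\eta$, and use $4q^2$ tests.

Each $H$ meets the subspaces $\xi=0$ and $\eta=0$ in two distinct lines. Fix a linear form $\lambda_H$ on $H$ that vanishes on neither line. Then
\begin{equation}\label{eq:one}
\text{two distinct points of $H$ coincide in at most one of $\xi$, $\eta$ and $\lambda_H$.}
\end{equation}

If only $H$ is positive, stage 4 pools its items by $\lambda_H$. By \eqref{eq:one}, two defectives cannot hide a good item of $H$ at all of stages 2, 3 and 4.

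Suppose that $H$ and $H'$ are positive, so that each holds exactly one defective. The plane $H\cap H'$ is not contained in a union of two lines, so it contains a point $w^*$ with both components nonzero. At stage 4, test the $q^2$ pairs
\[
\{(H,w),\ (H',w+w^*)\},\qquad w\in H\cap H'.
\]
Pool the remaining items of $H$ by $\lambda_H$, and separately those of $H'$ by $\lambda_{H'}$. This takes at most $q^2+2q$ tests.

Let $x=(H,w)$ be good, and let $y$ and $y'$ be the defectives of $H$ and $H'$. Suppose that the fourth pool of $x$ is positive. If $w\in H'$, then $y'=(H',w+w^*)$, which agrees with $x$ at neither of stages 2 and 3. Since $y$ agrees with $x$ at no more than one of them, $x$ is cleared. If $w\notin H'$, then $y$ shares the fourth pool of $x$, so by \eqref{eq:one} it agrees with $x$ at neither stage. Also $y'$ cannot agree with $x$ at both, since $w\notin H'$. Again $x$ is cleared. The same argument, with $-w^*$, applies to the items of $H'$.

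Hence $T_2(2q^5,4;3)\le5q^2+2q$. The asymptotic formula follows from monotonicity in $n$, because the ratio of consecutive primes tends to $1$.
\end{proof}

\section{Proof of Lemma \ref{lem:random}}\label{app:random}

\begin{proof}
Choose all blind labels independently and uniformly from $[m]$. Put $A=d^p$, so that every region has at most $Am^\kappa$ items. Call two distinct items \emph{neighbours} if they have the same labels on some long set.

We first bound the number of neighbours. Let $\delta=\lfloor\kappa\rfloor+1-\kappa>0$, and take an integer $K_0>s/\delta$. Fix a cell, a long set $J$ and labels on $J$. The probability that at least $K_0$ items of the cell have these labels is at most $(Nm^{-|J|})^{K_0}\le m^{-\delta K_0}$. There are at most $2^sm^s$ choices, so with probability $1-o(1)$ this never happens. In that event every item has at most $\Delta=2^sAK_0$ neighbours in any region.

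Next fix a region $W$, a family $\mathcal J=\{J_1,\dots,J_h\}$ of pairwise disjoint long sets, a set $I\subseteq V$ with $|I|<\beta:=\beta(\mathcal J)$, and prescribed labels on $I$. Note that $h+1\le v+1\le s$. Consider tuples $(x,y_1,\dots,y_h)\in W^{h+1}$ with every $y_i\ne x$. Call such a tuple a \emph{witness} if $x$ has the prescribed labels on $I$, and $y_i$ has the same labels as $x$ on $J_i$ for each $i$.

Since the $J_i$ are disjoint, a tuple is a witness with probability $m^{-|I|-\sum_i|J_i|}$, even if some of the $y_i$ coincide. The expected number $\mu$ of witnesses therefore satisfies
\[
\mu\le A^{h+1}m^{\kappa-\sum_i(|J_i|-\kappa)-|I|}\le A^sm^{\beta-|I|}.
\]
Put $t=6A^sm^{\beta-|I|}\ge m$. Tuples on pairwise disjoint sets of items are witnesses independently. Hence, as in \cite{et}, the probability that there are $t$ pairwise disjoint witnesses is at most
\[
\mu^t/t!\le(e\mu/t)^t\le2^{-m}.
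\]
There are at most $(m^p+1)^A$ regions, so the number of choices of $W$, $\mathcal J$, $I$ and prescribed labels is polynomial in $m$. With probability $1-o(1)$, none of these choices has $t$ pairwise disjoint witnesses.

Fix a labelling for which both conclusions hold. For given $W$, $\mathcal J$, $I$ and prescribed labels, take a maximal collection of pairwise disjoint witnesses, and let $R$ be the set of items in them. Then $|R|\le st$. Every witness meets $R$, so its first entry lies in $R$ or is a neighbour of an item of $R$. Thus at most $(1+\Delta)st=O(m^{\beta-|I|})$ items with the prescribed labels are threatened by $\mathcal J$.

Every item of $W_\beta$ is threatened by a family with $\beta(\mathcal J)=\beta$, and the number of families is bounded in terms of $s$. Summing over them proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
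Consider a strategy that never uses more than $m$ pools in a stage. Put $C=d\,2^{d+1}$ and suppose that $n\ge Cm^{p+\kappa}$. We shall find a set $D$ that leaves a good item uncleared.

Take the optimal split given by Lemma \ref{lem:split}. Let $J_1,\dots,J_h$ be its blind blocks, where $h\le d-1$, and let $b$ be the largest size of an informed block. Put $\theta_i=m^{-(|J_i|-\kappa)_+}$. By \eqref{eq:L},
\begin{equation}\label{eq:theta}
m^\kappa\,\theta_1\cdots\theta_h=m^b.
\end{equation}
Assume first that $p\ge1$.

\emph{Step 1: the returned stages.} List them as $j_1,\dots,j_p$ with $\rho(j_1)\le\dots\le\rho(j_p)$. If the results of stage $j$ are available at stage $j_t$, then $\rho(j)\le j_t<\rho(j_t)$, so $j\in\{j_1,\dots,j_{t-1}\}$. A blind stage comes before stage $\rho(j_p)$, so only results of $j_1,\dots,j_{p-1}$ can be available at it.

Put $X_0=X$. For $t=1,\dots,p-1$, we find inductively that stage $j_t$ uses the same partition for all $D\subseteq X_{t-1}$, and that all items of $X_{t-1}$ are suspects there. Let $X_t$ be a largest intersection of one of its pools with $X_{t-1}$. Then $Y=X_{p-1}$ has $|Y|\ge Cm^{1+\kappa}$.

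For all $D\subseteq Y$, stage $j_p$ and the blind stages use the same partitions, and these cover $Y$. Stage $j_p$ cuts $Y$ into cells $Y_1,\dots,Y_m$, some possibly empty. The set
\[
\Gamma(D)=\{c:\ D\cap Y_c\ne\emptyset\}
\]
determines all returned results, and hence the partitions of the informed stages. These partitions cover every $Y_c$ with $c\in\Gamma(D)$.

\emph{Step 2: most items can be hidden from many cells.} For $x\in Y_c$, let $S_i(x)$ be the set of $c'\in[m]$ such that some item of $(Y_c\cup Y_{c'})\setminus\{x\}$ agrees with $x$ on $J_i$. Call $x$ \emph{$i$-rare} if $|S_i(x)|<\theta_im$.

Agreement on $J_i$ divides $Y$ into at most $m^{|J_i|}$ classes. Suppose that a class contains $t\ge1$ items that are $i$-rare. They lie in different cells, since two of them in one cell would have $S_i(x)=[m]$. So each has $|S_i(x)|\ge t-1$, and $t<\theta_im+1$. Since $|J_i|\le\kappa+1$, the number of $i$-rare items is at most
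\[
m^{|J_i|}(\theta_im+1)\le2m^{1+\kappa}.
\]
As $C\ge4d$, at least half of the items of $Y$ are $i$-rare for no $i$.

\emph{Step 3: choosing the positive cells.} Choose $c_0,\dots,c_h\in[m]$ independently and uniformly, and put
\[
Z=\{x\in Y_{c_0}:\ c_i\in S_i(x)\text{ for }i=1,\dots,h\}.
\]
By Step 2 and \eqref{eq:theta},
\[
\mathbb E|Z|\ge\frac{|Y|}{2m}\,\theta_1\cdots\theta_h\ge\frac C2\,m^b.
\]
Fix a choice with $|Z|\ge Cm^b/2$. For each $x\in Z$ and each $i$, select an item $y_i(x)\in(Y_{c_0}\cup Y_{c_i})\setminus\{x\}$ that agrees with $x$ on $J_i$. The set consisting of $c_0$ and the indices of the cells of the $y_i(x)$ takes at most $2^h\le2^{d-1}$ values. So it has a constant value $\Gamma$ on a subset $Z'\subseteq Z$ with
\[
|Z'|\ge2dm^b.
\]
The value $\Gamma$ is attained by a defective set: take the $y_i(x)$ for one $x\in Z'$, and add items of $Z'$ until there are $d$. Fix the informed partitions that the strategy uses when $\Gamma(D)=\Gamma$.

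\emph{Step 4: the informed blocks.} For an informed block $B$, at most $m^{|B|}\le m^b$ items of $Z'$ agree on $B$ with no other item of $Z'$. There are at most $d$ informed blocks. Hence some $x\in Z'$ has, for every informed block $B$, an item $z_B\in Z'\setminus\{x\}$ that agrees with it on $B$.

Let $D$ consist of the $y_i(x)$ and the $z_B$, completed to $d$ items from $Z'\setminus\{x\}$ if some of them coincide. Then $x\notin D$ and $\Gamma(D)=\Gamma$, so the strategy does use the partitions fixed above. At every returned stage $x$ agrees with the $z_B$, which lie in its cell. At every other stage it agrees with the defective chosen for the block of that stage. Thus $x$ is not cleared.

If $p=0$, all partitions are fixed, every blind block is empty and $b=\kappa$. Step 4 then applies directly with $Z'=X$ and no items $y_i(x)$.

In both cases a valid strategy has $n<Cm^{p+\kappa}$. Taking $m=T_d(n,s;\rho)$ proves the theorem.
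\end{proof}

\section{Proof of Theorem \ref{thm:preset}}\label{app:preset}

\begin{proof}
\emph{Lower bound.} Take a preset strategy with at most $m$ pools in any stage, and let $Q_i(x)$ be the part of $Q_i$ containing $x$. Let $S=\{i_1<i_2<\cdots\}$ be closed. Fix an item $x$ and a defective set containing $x$. Every stage whose results are available at $i_t$ is among $i_1,\dots,i_{t-1}$. So all items with the same parts as $x$ at these stages are suspects at stage $i_t$, and they meet at most $m$ parts of $Q_{i_t}$. It follows that $(Q_i(x))_{i\in S}$ takes at most $m^{|S|}$ values as $x$ ranges over $X$.

Cover $[s]$ by $d$ closed sets of size at most $k^*$. If $n>dm^{k^*}$, some item $x$ has, for each of these sets, another item with the same parts on it. A defective set that contains these items and avoids $x$ leaves $x$ uncleared. Hence $n\le dm^{k^*}$.

\emph{Upper bound.} Take a prime $q\ge\max\{s,n^{1/k^*}\}$ with $q=O(n^{1/k^*})$, and represent the items by distinct polynomials of degree less than $k^*$ over $\mathbb F_q$. Let $Q_i$ group them by their values on the set $G_i=\{i\}\cup\{j:\rho(j)\le i\}$. At each $j\in G_i\setminus\{i\}$, a suspect of stage $i$ takes the same value as some defective. So stage $i$ has at most $d^{s-1}q$ pools.

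If $\rho(j)\le i$, then $G_j\subseteq G_i$. Hence the stages at which two distinct items lie in the same part form a closed set. The two polynomials coincide on this set, so it has fewer than $k^*$ elements. By the choice of $k^*$, no $d$ such sets cover $[s]$. Every good item is therefore cleared.

\emph{Constant delay.} Put $p=s-\ell$ and $E=\{p+1,\dots,s\}$. Suppose that $d$ closed sets of size at most $p+\alpha$ cover $[s]$. The one containing $s$ also contains $[p]$, so $\alpha\ge1$. If some of the sets cover exactly $z<\ell$ stages of $E$, the last uncovered stage of $E$ is at least $s-z$. A set containing that stage contains every stage $j\le p-z$, so it has at most $z+\alpha$ elements in $E$. Adding it brings the number of covered stages of $E$ to at most $2z+\alpha$. Starting from $z=0$, we obtain $\ell\le(2^d-1)\alpha$.

Conversely, let $\alpha=\lceil\ell/(2^d-1)\rceil$. Put $z_t=\min\{(2^t-1)\alpha,\,p,\,\ell\}$ for $0\le t<d$, and $z_d=\ell$. The hypothesis $3\ell\le2s+1$ says that $\ell\le2p+1$. Hence
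\[
z_t\le z_{t+1}\le\min\{(2^{t+1}-1)\alpha,\ \ell\}\le2z_t+\alpha .
\]
The sets
\[
S_t=[p-z_t]\cup\{i:\ s-z_{t+1}<i\le s-z_t\},\qquad 0\le t<d,
\]
are closed and cover $[s]$, and $|S_t|=p+z_{t+1}-2z_t\le p+\alpha$. Thus $k^*=p+\alpha$.
\end{proof}

\end{document}
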